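\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\ii}{{\rm i}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Asymptotic normality for the Fourier spot volatility estimator\\ with noisy prices: a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a stable Central Limit Theorem, with rate up to $n^{1/8}$, for the Fourier spot volatility estimator under additive microstructure noise. The theorem stated by Mancino, Mariotti and Toscano \cite{MMT} is false as printed: with cutting frequency $N\sim c\sqrt n$ and noise variance $\xi$, the estimator converges to $\sigma^2(t)+2\pi c^2\xi/3$. Three constants in the asymptotic variance must also be changed. We prove the corrected theorem under the same assumptions and for the whole range of frequencies considered there. The proof freezes the coefficients of the model at time $t$, which turns the error into a quadratic form in independent variables plus a Gaussian term. Subtracting an estimate of the bias gives a consistent estimator with rate $n^{1/8}$.
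\end{abstract}

\section{Introduction}

High-frequency prices make it possible to estimate the volatility of an asset at a single instant, but they are observed with microstructure noise. For $n$ noisy observations and a semimartingale volatility, the benchmark rate is $n^{1/8}$. Pre-averaging estimators reach it after a bias correction, see \cite[Section 8.7]{ASJ} and \cite{FW}.

The Fourier method of Malliavin and Mancino \cite{MM02,MM09} filters the noise by discarding high frequencies. Without noise, its asymptotic normality is studied in \cite{CG} for integrated quantities and in \cite{MR} for the spot volatility. With noise, the main result of \cite{MMT}, Theorem 4.1 there, asserts that the unmodified spot estimator has a centered mixed normal error, with rate $n^{1/8}$ for a suitable choice of frequencies.

That assertion cannot be proved as it stands, because the noise in the retained frequencies produces a bias of order $N^2/n$. This effect is known for integrated volatility. Mancino and Sanfelici \cite{MS} compute it for the Fourier estimator. Okamoto \cite{Ok} corrects it for a related sine-based estimator, and obtains a Central Limit Theorem with $o(\sqrt n)$ frequencies. In this paper we find the correct centering and variance for the spot estimator, including at the critical order $N\sim c\sqrt n$. We retain leverage, drift, non-Gaussian noise with four moments, and stable convergence.

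The proof rests on two observations. First, the kernels in the error concentrate at $t$, so one moment inequality removes the drifts and freezes both the volatility and the volatility of volatility. Secondly, the frozen estimator is a quadratic form whose matrix is banded in the Fourier basis. Its trace gives the bias, its Frobenius norm gives the variance, and its vanishing operator norm gives normality. The signal, the noise and their interaction are treated in a single computation.

The only tools are It\^o calculus, the Burkholder--Davis--Gundy inequality and Parseval's identity. We use no martingale limit theorem, so there are no random brackets whose convergence has to be shown. Nor do we use the five lemmas on discretized kernels and their derivatives collected in \cite[Appendix B]{MMT}. The preprint \cite{MMT} omits its proofs. A proof is given in the thesis \cite[Section 2.2.4]{Mar}, and there is a later version \cite{MMT25} of the paper. We have not been able to consult the arguments in these two texts, so our comparison and our correction refer to \cite{MMT}.

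Several ingredients are borrowed. Treating the volatility as locally constant is standard, see \cite{MZ}. The diagonalization of noisy returns in a trigonometric basis is used in \cite{GJ,Re} and, for the spot volatility, in \cite{BW}. Akahori, Namba and Watanabe \cite{ANW} observed that the Fourier method corresponds to cyclic differences of the noise, and pointed out the resulting end effect. The smoothing error is handled as for kernel estimators, see \cite{FL}. Our limit lemma for quadratic forms is a variant of classical results \cite{Ro,dJ}, and we prove it by Lindeberg's replacement method.

Section \ref{setting} describes the model and the estimator. Section \ref{results} states the results and compares them with \cite{MMT}, and Section \ref{concl} concludes. The proofs are in Appendix A, except for one elementary lemma on the kernels, which is proved in Appendix B.

\section{Fourier estimator of spot volatility}\label{setting}

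We work on the time interval $[0,2\pi]$, on a filtered probability space satisfying the usual conditions, under the following assumption.

\medskip
\noindent(A) The log-price $p$ and the volatility $\sigma^2$ satisfy
$$dp(s)=\sigma(s)\,dW_s+b(s)\,ds,\qquad d\sigma^2(s)=\gamma(s)\,dZ_s+b_v(s)\,ds .$$
Here $W,Z$ are $(\mathcal F_s)$-Brownian motions with $d\langle W,Z\rangle_s=\rho\,ds$ for a constant $\rho$, and $\sigma,b,\gamma,b_v$ are continuous and adapted.
\medskip

This is (A.I)--(A.III) of \cite{MMT} without the moment and positivity conditions, which we do not need. As in the limit theorems of \cite{MMT} (see Remark 2.2 there), the observation times are equidistant: $t_j=j\Delta$ for $0\le j\le n$, with $\Delta=2\pi/n$. One observes $\widetilde p(t_j)=p(t_j)+\eta_j$.

\medskip
\noindent(N) The variables $\eta_j=\eta_{t_j}$ belong to an i.i.d.\ family independent of $p$, with mean zero, variance $\xi\ge0$ and finite fourth moment.
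\medskip

For a process $X$, put $\delta_j(X)=X(t_{j+1})-X(t_j)$ and $\delta(X)=(\delta_j(X))_{0\le j<n}$. Given positive integers $N$ and $M$, let $\chi_h=1_{\{|h|\le N\}}$ and $w_k=(1-|k|/(M+1))_+$. The rescaled Dirichlet kernel and the Fej\'er kernel are
$$D_N(x)=\sum_h\frac{\chi_he^{\ii hx}}{2N+1}=\frac{\sin((2N+1)x/2)}{(2N+1)\sin(x/2)},\qquad
F_M(x)=\sum_kw_ke^{\ii kx}=\frac{\sin^2((M+1)x/2)}{(M+1)\sin^2(x/2)} .$$
In its two-kernel form, the Fourier estimator is
\begin{equation}\label{est}
\widetilde\sigma^2_{nNM}(t)=\frac1{2\pi}\sum_{i,j=0}^{n-1}F_M(t-t_j)D_N(t_j-t_i)\,\delta_i(\widetilde p)\,\delta_j(\widetilde p).
\end{equation}

For a random variable $V\ge0$, we say that $Y_n\to\mathcal N(0,V)$ stably in law if $E[Ue^{\ii uY_n}]\to E[Ue^{-u^2V/2}]$ for every real $u$ and every bounded random variable $U$.

\begin{Remark}\label{indep}
Both $\sigma^2$ and $\gamma^2$ are functionals of $p$, being the derivatives of $\langle p\rangle$ and $\langle\sigma^2\rangle$. After conditioning $U$ on $(p,\eta)$, the limit theorems below therefore depend only on the law of $(p,\eta)$. In the proofs we may thus realize the noise on a product extension, independently of all of $\mathcal F_{2\pi}$.
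\end{Remark}

\section{Asymptotic normality in the presence of microstructure noise}\label{results}

\begin{Theorem}\label{main}
Assume {\rm(A)} and {\rm(N)}, and fix $t\in(0,2\pi)$. Let $n,N,M\to\infty$ in such a way that
\begin{equation}\label{freq}
N/\sqrt n\to c\in[0,\infty),\qquad M/N\to0,\qquad N/M^2\to\theta\in[0,\infty).
\end{equation}
Then, stably in law,
$$\sqrt{\frac NM}\left(\widetilde\sigma^2_{nNM}(t)-\sigma^2(t)-\frac{2\pi N^2}{3n}\,\xi\right)\to\mathcal N\big(0,V(\sigma(t),\gamma(t))\big),$$
where
$$V(x,z)=\frac23\int_0^1\big(x^2+2\pi c^2\xi u^2\big)^2du+\frac{2\theta}{\pi}z^2 .$$
\end{Theorem}

The two regimes of \cite{MMT} have $c>0$ and correspond to $\theta=0$ and $\theta=a^{-2}$. To center the estimator at $\sigma^2(t)$, we use the usual estimator of the noise variance (see \cite{BR}) and set
$$\widehat\xi_n=\frac1{2n}\sum_{j=0}^{n-1}\delta_j(\widetilde p)^2,\qquad
\overline\sigma^2_{nNM}(t)=\widetilde\sigma^2_{nNM}(t)-\frac{2\pi N^2}{3n}\,\widehat\xi_n .$$

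\begin{Corollary}\label{cor}
Assume {\rm(A)}, {\rm(N)} and $N/\sqrt n\to c>0$, and fix $t\in(0,2\pi)$. Then
$n^{1/4}M^{-1/2}\big(\overline\sigma^2_{nNM}(t)-\sigma^2(t)\big)$ converges stably in law to the following limit:

\smallskip\noindent
-- if $MN^{-1/\tau}\to a>0$ with $1<\tau<2$,
\begin{equation}\label{sub}
\mathcal N\left(0,\ \frac{2}{3c}\sigma^4(t)+\frac{8\pi c}{9}\sigma^2(t)\xi+\frac{8\pi^2c^3}{15}\xi^2\right);
\end{equation}
-- if $MN^{-1/2}\to a>0$,
\begin{equation}\label{opt}
\mathcal N\left(0,\ \frac{2}{3c}\sigma^4(t)+\frac{2}{\pi a^2c}\gamma^2(t)+\frac{8\pi c}{9}\sigma^2(t)\xi+\frac{8\pi^2c^3}{15}\xi^2\right).
\end{equation}
\end{Corollary}

\begin{Remark}[Bias]
Theorem 4.1 of \cite{MMT} implies that $\widetilde\sigma^2_{nNM}(t)\to\sigma^2(t)$ in probability. By Theorem \ref{main}, the limit is $\sigma^2(t)+2\pi c^2\xi/3$. Hence both parts of that theorem fail whenever $\xi>0$.

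The bias can be checked directly. The noise increments have variance $2\xi$, covariance $-\xi$ at lag one, and no other correlations. Since $\sum_{j<n}F_M(t-t_j)=n$, the noise adds to the conditional mean of \eqref{est} given $p$ exactly
$$\frac{n\xi}{\pi}\big(1-D_N(\Delta)\big)+\frac{\xi}{2\pi}D_N(\Delta)\big(F_M(t)+F_M(t-t_{n-1})\big).$$
The second term is $O(1/M)$. The first tends to $2\pi c^2\xi/3$, because $1-D_N(\Delta)\sim N^2\Delta^2/6$.
\end{Remark}

\begin{Remark}[Convergence rate]
The rate in \eqref{opt} is $n^{1/8}$. Without the correction, and with $\xi>0$, the error has order $\max(\sqrt{M/N},N^2/n)$. Under \eqref{freq} this is at least of order $\max(N^{-1/4},N^2/n)\ge n^{-1/9}$. The rate $n^{1/9}$ is attained for $N\sim n^{4/9}$ and $M\sim n^{2/9}$.
\end{Remark}

\begin{Remark}[Asymptotic variance]
The coefficient of $\sigma^4(t)$ agrees with \cite{MMT}. The constants $2/\pi$, $8\pi/9$ and $8\pi^2/15$ in \eqref{opt} replace, respectively, the printed values $2\pi/3$, $2\pi/9$ and $4\pi^2/15$.
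\end{Remark}

\section{Conclusions}\label{concl}

With $N$ of order $\sqrt n$, the Fourier spot volatility estimator is asymptotically mixed normal at the rates announced in \cite{MMT}, but around a shifted center. The shift can be removed with the realized variance and without pre-averaging the data. The quantity $\sigma^2(t)+\xi\Delta h^2$ acts as the local spectral density of the noisy returns. Its average over $|h|\le N$ gives the center, and the average of its square gives the variance apart from the smoothing error.

\section{Appendix A: proofs}

Throughout, \eqref{freq} holds and $n$ is so large that $2\le M\le N<n/4$. Integrals without limits are over $[0,2\pi]$. Constants $C$ may depend on $t$ but not on $n$. We write $\|\cdot\|_k$ for the norm of $L^k(P)$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ for the operator and Frobenius norms. From now on $\eta$ denotes the vector $(\eta_0,\dots,\eta_{n-1})$.

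\subsection{Freezing the coefficients}

Call a sequence of functions $q_n\ge0$ \emph{concentrated} if $\sup_n\int q_n<\infty$ and $\int_{|s-t|>\epsilon}q_n(s)\,ds\to0$ for every $\epsilon>0$. In that case
\begin{equation}\label{conc}
\limsup_n\int q_nm\le C\,m(t)\quad\text{for every bounded measurable $m\ge0$ that is continuous at $t$.}
\end{equation}

\begin{Lemma}\label{freeze}
Let $dX=\alpha\,dW+\mu\,ds$, with $\alpha,\mu$ continuous and adapted.

\noindent i) Let $g_n$ be bounded functions of time, possibly depending on the noise, such that $E[g_n^2]$ is concentrated. Then $\int g_n\,dX=\alpha(t)\int g_n\,dW+o_P(1)$.

\noindent ii) Let $f_n(s,u)$ be deterministic symmetric step functions such that $q_n=\int f_n^2(\cdot,u)\,du$ is concentrated, and put
$$J_n(X,X')=\int_0^{2\pi}\!\!\int_0^sf_n(s,u)\,dX_u\,dX'_s .$$
Then $J_n(X,X)=\alpha^2(t)J_n(W,W)+o_P(1)$.

\noindent The same statements hold with $Z$ in place of $W$.
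\end{Lemma}

\begin{proof}
Truncating $\alpha$ and $\mu$ at a high level changes nothing outside an event of small probability, independent of $n$. So assume that they are bounded.

To any $X$ with bounded progressive coefficients $\alpha,\mu$, attach
$$\lambda_X(s)=|\alpha(s)|+|s-t|^{1/4}|\mu(s)|,\qquad m_X(s)=\|\lambda_X(s)\|_4^2 .$$
Since $|s-t|^{-1/2}$ is integrable, Cauchy--Schwarz gives $(\int\phi\mu)^2\le C\int\phi^2\lambda_X^2$. The drift thus counts as a diffusion coefficient that vanishes at $t$. By the Burkholder--Davis--Gundy and Minkowski inequalities, for progressive $\phi$,
\begin{equation}\label{bdg}
\Big\|\int\phi\,dX\Big\|_k^2\le C\int\|\phi(s)\lambda_X(s)\|_k^2\,ds,\qquad k=2,4 .
\end{equation}
Apply \eqref{bdg} to $\int g_n\,dX$ conditionally on the noise. For $J_n$, apply it with $k=2$ to the outer integral and then, after H\"older's inequality, with $k=4$ to the inner one. This gives
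\begin{equation}\label{mom}
\begin{gathered}
\Big\|\int g_n\,dX\Big\|_2^2\le C\int E[g_n^2]\,m_X,\\
\|J_n(X,X')\|_2^2\le C\iint f_n^2(s,u)\,m_X(u)\,m_{X'}(s)\,du\,ds\le C\min\Big(\int q_nm_X,\int q_nm_{X'}\Big).
\end{gathered}
\end{equation}

Let $T_n(X)=\int g_n\,dX$ and $d=1$ in case i), and $T_n(X)=J_n(X,X)$ and $d=2$ in case ii). For $0<\epsilon<t$ put
$$dW^\epsilon=1_{\{s>t-\epsilon\}}dW,\qquad dX^\epsilon=\alpha(t-\epsilon)\,dW^\epsilon,\qquad \omega_\epsilon=\|\alpha(t)-\alpha(t-\epsilon)\|_4 .$$
The function $m_{X-X^\epsilon}$ is bounded and continuous at $t$, where it equals $\omega_\epsilon^2$. Moreover,
$$J_n(X,X)-J_n(X^\epsilon,X^\epsilon)=J_n(X-X^\epsilon,X)+J_n(X^\epsilon,X-X^\epsilon).$$
In both cases, \eqref{conc} and \eqref{mom} therefore yield
$$\limsup_n\|T_n(X)-T_n(X^\epsilon)\|_2\le C\omega_\epsilon,\qquad\|T_n(W)-T_n(W^\epsilon)\|_2\to0,\qquad\|T_n(W)\|_2\le C,$$
with $C$ independent of $\epsilon$. As $T_n(X^\epsilon)=\alpha(t-\epsilon)^d\,T_n(W^\epsilon)$, we obtain
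$$\limsup_nE\big|T_n(X)-\alpha(t)^d\,T_n(W)\big|\le C\omega_\epsilon .$$
Finally, $\omega_\epsilon\to0$ as $\epsilon\to0$.
\end{proof}

\subsection{Quadratic forms in independent variables}

By L\'evy's theorem, the closed linear span $\mathcal H$ of the variables $W_s,Z_s$ is a Gaussian space. Put
$$\zeta=\big(\Delta^{-1/2}\delta(W),\ \xi^{-1/2}\eta\big)\in\mathbb R^{2n}.$$
Its coordinates are independent, with mean $0$, variance $1$ and bounded fourth moments. If $\xi=0$, the second block is omitted here and below.

\begin{Lemma}\label{quad}
Let $B=B_n$ be deterministic real symmetric matrices with
$$\|B\|_{\rm op}\to0,\qquad\sum_jB_{jj}^2\to0,\qquad2\|B\|_F^2\to V_1 .$$
Let $L_n\in\mathcal H$ satisfy $E[L_n^2]\to V_2$, and $E[L_nW_s]\to0$ and $E[L_nZ_s]\to0$ for each $s$. Then
$\zeta^\top B\zeta-\tr B+L_n\to\mathcal N(0,V_1+V_2)$ stably in law.
\end{Lemma}

\begin{proof}
The diagonal part $\sum_jB_{jj}(\zeta_j^2-1)$ tends to $0$ in $L^2$, and deleting the diagonal preserves the hypotheses. So assume $B_{jj}=0$. By scaling, it suffices to show that
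$$E\big[U\exp\big(\ii\zeta^\top B\zeta+\ii L_n\big)\big]\to E[U]\,e^{-(V_1+V_2)/2}.$$
By conditioning on $(W,Z)$ and the noise, and by density in $L^1$, we may take $U=e^{\ii L}U'$. Here $L$ is a finite linear combination of values of $W$ and $Z$, and $U'$ is a bounded function of finitely many noise variables.

In the quadratic form, replace the noise coordinates $\zeta_j$ one at a time by new independent standard normal variables $\zeta_j'$. At step $j$ the form equals $Q_j+\zeta_jP_j$, where $Q_j$ and $P_j$ do not involve coordinate $j$. Since $P_j$ is a linear form in independent centered variables, $\|P_j\|_4\le C\kappa_j$, where $\kappa_j^2=\sum_iB_{ij}^2\le\|B\|_{\rm op}^2$.

If $U'$ does not involve $\zeta_j$, then $\zeta_j$ and $\zeta_j'$ are independent of $(U,L_n,Q_j,P_j)$ and have the same first two moments. By Taylor's formula, the expectation then changes by at most $C\kappa_j^3$. For each of the boundedly many other $j$, it changes by at most $C\kappa_j$. The total change is at most $C\|B\|_{\rm op}(\|B\|_F^2+1)\to0$.

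After the replacement, $U'$ is independent of the remaining variables, and these are jointly Gaussian. Diagonalizing $B$, write the form as $\sum_k\lambda_k\nu_k^2$, with $\nu_k$ independent standard normal. Write also $L_n+L=\sum_k\ell_k\nu_k+L'$, with $L'$ Gaussian and independent of $(\nu_k)$. For real $\lambda$ and $\ell$, as $\lambda\to0$,
$$E\,e^{\ii\lambda\nu_1^2+\ii\ell\nu_1}=(1-2\ii\lambda)^{-1/2}\exp\Big(\frac{-\ell^2}{2(1-2\ii\lambda)}\Big)
=\exp\Big(\ii\lambda-\lambda^2-\frac{\ell^2}2+O\big(|\lambda|(\lambda^2+\ell^2)\big)\Big).$$
Since $\sum_k\lambda_k=\tr B=0$, the expectation equals
$$E[U']\exp\Big(-\|B\|_F^2-\tfrac12E[(L_n+L)^2]+O(\|B\|_{\rm op})\Big).$$
As $E[L_nL]\to0$ and $E[U]=E[U']e^{-E[L^2]/2}$, this has the required limit.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Put $r=\sqrt{N/M}$ and $\beta_n=\Delta N^2/3=2\pi N^2/(3n)$. By \eqref{freq}, $\Delta N^2\le C$ and $r^2\le CM$. Define
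$$K(s)=\frac{F_M(t-s)}{2\pi},\qquad G(s)=\int_s^{2\pi}K(u)\,du-1_{\{s\le t\}},\qquad A_{ij}=\frac{K(t_i)+K(t_j)}2\,D_N(t_i-t_j),$$
for $0\le i,j<n$. Then $\widetilde\sigma^2_{nNM}(t)=\delta(\widetilde p)^\top A\,\delta(\widetilde p)$. Riemann sums on the grid are exact for trigonometric polynomials of degree less than $n$, so $\Delta\sum_jK(t_j)=\int K=1$. For any continuous semimartingale $X$, integration by parts gives
\begin{equation}\label{parts}
\int K(s)X(s)\,ds-X(t)=\int G\,dX .
\end{equation}

The vectors $e_h=n^{-1/2}(e^{\ii ht_j})_{0\le j<n}$, $|h|\le2N$, are orthonormal. Expanding the two kernels shows that
\begin{equation}\label{band}
A=\frac1\Delta\sum_{|l|,|h|\le2N}H_{lh}\,e_le_h^*,\qquad H_{lh}=\frac{\chi_l+\chi_h}{2(2N+1)}\,w_{l-h}\,e^{-\ii(l-h)t}.
\end{equation}
Let $\nabla$ be the cyclic difference matrix, $(\nabla v)_j=v_{j+1}-v_j$ with indices modulo $n$. It satisfies $\nabla^\top e_h=(e^{-\ii h\Delta}-1)e_h$.

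\medskip\noindent\emph{Step 1: reduction to frozen coefficients.}
For $s\in[t_i,t_{i+1})$ and $u\in[t_j,t_{j+1})$ set
$$f_n(s,u)=rA_{ij},\qquad g_n(s)=r(A\nabla\eta)_i,\qquad q_n(s)=\int f_n^2(s,u)\,du=r^2\Delta|A_i|^2,$$
where $A_i$ is the $i$-th column of $A$. By \eqref{band}, $A_i$ lies in the span of the $e_h$ with $|h|\le2N$. Hence
\begin{equation}\label{bern}
E[g_n^2(s)]=r^2\xi\,|\nabla^\top A_i|^2\le r^2\xi\,(2N\Delta)^2|A_i|^2\le Cq_n(s).
\end{equation}
By Lemma \ref{kernels}, the sequences $q_n$ and $r^2G^2$ are concentrated, and by \eqref{bern} so is $E[g_n^2]$.

The vector $y=\delta(p)+\nabla\eta$ differs from $\delta(\widetilde p)$ only in its last coordinate, by $\eta_n-\eta_0$. Therefore
$$r\big(\widetilde\sigma^2_{nNM}(t)-y^\top Ay\big)=2(\eta_n-\eta_0)\Big(\int f_n(t_{n-1},u)\,dp(u)+g_n(t_{n-1})\Big)+(\eta_n-\eta_0)^2\,rK(t_{n-1}).$$
By Lemma \ref{kernels}, $q_n(t_{n-1})\to0$ and $rK(t_{n-1})\to0$. So the right side is $o_P(1)$: use Lemma \ref{freeze} i) and the It\^o isometry for the integral, and \eqref{bern} for $g_n(t_{n-1})$.

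Next, It\^o's formula gives, for $X=p$ and for $X=W$,
\begin{equation}\label{ito}
r\,\delta(X)^\top A\,\delta(X)=2J_n(X,X)+r\sum_jK(t_j)\,\delta_j(\langle X\rangle).
\end{equation}
For $X=p$, the last term is $r\int K\sigma^2+o_P(1)$, because $|K'|\le CM^2$ and $r\Delta M^2=\Delta N^2(M/N)^{3/2}\to0$. Put $\Gamma_n=r\big((\nabla\eta)^\top A\nabla\eta-\beta_n\xi\big)$. Expanding $y^\top Ay$ and applying \eqref{parts} to $\sigma^2$, we obtain
$$r\big(\widetilde\sigma^2_{nNM}(t)-\sigma^2(t)-\beta_n\xi\big)=2J_n(p,p)+2\int g_n\,dp+\Gamma_n+r\int G\,d\sigma^2+o_P(1).$$
By Lemma \ref{freeze}, this equals $Y_n(\sigma(t),\gamma(t))+o_P(1)$, where
\begin{equation}\label{poly}
Y_n(x,z)=2x^2J_n(W,W)+2x\int g_n\,dW+\Gamma_n+z\,r\int G\,dZ .
\end{equation}

\medskip\noindent\emph{Step 2: the limit for deterministic $(x,z)$.}
Write $x\,\delta(W)+\nabla\eta=\sqrt\Delta\,R\zeta$, with the block matrix $R=(xI,\ \sqrt{\xi/\Delta}\,\nabla)$. By \eqref{ito} for $X=W$,
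$$Y_n(x,z)=\zeta^\top B\zeta-r(x^2+\beta_n\xi)+L_n,\qquad B=r\Delta\,R^\top AR,\qquad L_n=z\,r\int G\,dZ .$$
By \eqref{band},
$$B=r\sum_{l,h}H_{lh}\,v_lv_h^*,\qquad v_h=R^\top e_h=\Big(xe_h,\ \sqrt{\xi/\Delta}\,(e^{-\ii h\Delta}-1)e_h\Big).$$
The vectors $v_h$ are orthogonal. Uniformly in $|h|\le2N$, their coordinates are $O(n^{-1/2})$ and
$$S_h:=|v_h|^2=x^2+\frac{2\xi}\Delta(1-\cos h\Delta)=x^2+\xi\Delta h^2+O(\Delta)\le C .$$
The matrix $H$ is Hermitian, and its entries are $O(1/N)$ and vanish for $|l-h|>M$. Consequently
$$\|B\|_{\rm op}\le Cr\max_h\sum_l|H_{lh}|\le C\sqrt{\frac MN}\to0,\qquad
\sum_jB_{jj}^2\le Cn\Big(\frac rn\sum_{l,h}|H_{lh}|\Big)^2\le C\,\frac{NM}n\to0 .$$
Since $r\Delta N\to0$, the trace is
$$\tr B=\frac r{2N+1}\sum_{|h|\le N}S_h=r(x^2+\beta_n\xi)+o(1).$$

Finally, $\|B\|_F^2=r^2\sum_{l,h}|H_{lh}|^2S_lS_h$. There are $O(M^2)$ nonzero terms with $|h|>N-M$, and they contribute $O(M/N)$. In the other nonzero terms, $|H_{lh}|=w_{l-h}/(2N+1)$ and $S_l=S_h+O(M/N)$. As $\sum_kw_k^2\sim2M/3$,
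$$2\|B\|_F^2=\frac{2r^2\sum_kw_k^2}{2N+1}\cdot\frac1{2N+1}\sum_{|h|\le N-M}S_h^2+o(1)\ \to\ \frac23\int_0^1\big(x^2+2\pi c^2\xi u^2\big)^2du .$$

By Lemma \ref{kernels} ii), $E[L_n^2]\to2\theta z^2/\pi$, and the covariances of $L_n$ with $W_s$ and $Z_s$ are $O(r\int|G|)=o(1)$. Lemma \ref{quad} now gives, for every bounded $U$ and real $u$,
\begin{equation}\label{fixed}
E\big[Ue^{\ii uY_n(x,z)}\big]\to E\big[Ue^{-u^2V(x,z)/2}\big].
\end{equation}

\medskip\noindent\emph{Step 3: random $(x,z)$.}
Absorbing indicators into $U$ extends \eqref{fixed} to random pairs $(x,z)$ with finitely many values. Choose such pairs $(x_k,z_k)$ converging pointwise to $(\sigma(t),\gamma(t))$. The four coefficients of the polynomial \eqref{poly} are tight: three are bounded in $L^2$, and $\Gamma_n=Y_n(0,0)$ converges in law. Hence $Y_n(x_k,z_k)-Y_n(\sigma(t),\gamma(t))\to0$ in probability as $k\to\infty$, uniformly in $n$. Since $V$ is continuous, \eqref{fixed} holds for $(x,z)=(\sigma(t),\gamma(t))$. Together with Step 1, this proves the theorem.\qed

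\subsection{Proof of Corollary \ref{cor}}

The variables $(\eta_{j+1}-\eta_j)^2$ are $1$-dependent, with mean $2\xi$ and finite variance, so their sum is $2n\xi+O_P(\sqrt n)$. Also $\sum_j\delta_j(p)^2=O_P(1)$, and the cross term is $O_P(\sqrt n)$ by Cauchy--Schwarz. Thus $\widehat\xi_n-\xi=O_P(n^{-1/2})$ and $r\beta_n(\widehat\xi_n-\xi)=o_P(1)$.

Since $n^{1/4}M^{-1/2}\sim r/\sqrt c$, Theorem \ref{main} gives the limiting variance $V(\sigma(t),\gamma(t))/c$. Expanding the square in $V$, with $\theta=0$ or $\theta=a^{-2}$, yields \eqref{sub} and \eqref{opt}.\qed

\section{Appendix B: the Fej\'er and Dirichlet kernels}

We keep the notation $r,K,G,A,q_n$ from the proof of Theorem \ref{main}.

\begin{Lemma}\label{kernels}
Under \eqref{freq}, the following hold.

\noindent i) The sequence $q_n$ is concentrated, $q_n(t_{n-1})\to0$ and $rK(t_{n-1})\to0$.

\noindent ii) The sequence $r^2G^2$ is concentrated, $r\int|G|\to0$ and $r^2\int G^2\to2\theta/\pi$.
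\end{Lemma}

\begin{proof}
Since $t$ is an interior point, $|s-t|\le C|\sin((s-t)/2)|$ on $[0,2\pi]$. The closed form of $F_M$ then gives
\begin{equation}\label{tail}
0\le K(s)\le C\min\Big(M,\frac1{M(s-t)^2}\Big).
\end{equation}

i) By \eqref{tail}, $rK(t_{n-1})\le Cr/M\to0$. By \eqref{tail}, the exactness of Riemann sums and Parseval's identity,
$$\Delta\sum_jK^2(t_j)\le CM,\qquad\Delta\sum_jD_N^2(t_i-t_j)=\frac{2\pi}{2N+1}.$$
Hence $\int q_n\le r^2\Delta^2\sum_{i,j}K^2(t_i)D_N^2(t_i-t_j)\le C$.

Now let $0<2\epsilon<\min(t,2\pi-t)$ and $|t_i-t|\ge2\epsilon$. If $|t_j-t|\ge\epsilon$, then $|A_{ij}|\le C_\epsilon|D_N(t_i-t_j)|/M$. Otherwise $t_i$ and $t_j$ are at distance at least $\epsilon$ modulo $2\pi$, so $|A_{ij}|\le C_\epsilon(1+K(t_j))/N$. Uniformly in such $i$,
$$q_n(t_i)\le C_\epsilon\,\frac NM\Big(\frac1{M^2N}+\frac M{N^2}\Big)\to0 .$$
This proves i).

ii) We have $G(s)=-\int_0^sK$ for $s\le t$ and $G(s)=\int_s^{2\pi}K$ for $s>t$. By \eqref{tail}, $|G(s)|\le\min\big(1,C/(M|s-t|)\big)$. Since $r^2\le CM$,
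$$r\int|G|\le C\,\frac{\log M}{\sqrt M}\to0,\qquad r^2\int_{|s-t|>\epsilon}G^2\le\frac{C_\epsilon}M\to0 .$$
For $k\ne0$, formula \eqref{parts} with $X(s)=e^{\ii ks}$ gives
$$\Big|\int G(s)e^{\ii ks}ds\Big|=\frac{1-w_k}{|k|}=\frac1{\max(|k|,M+1)} .$$
The coefficient with $k=0$ is negligible because $r\int|G|\to0$. By Parseval's identity,
$$r^2\int G^2=\frac{r^2}{\pi}\Big(\frac M{(M+1)^2}+\sum_{k>M}\frac1{k^2}\Big)+o(1)=\frac{2N}{\pi M^2}+o(1)\to\frac{2\theta}\pi .$$
This proves ii).
\end{proof}

\end{document}
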